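# A Short Proof of a Recovery Guarantee for Sparse Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Fridovich-Keil and Pilanci that iterative hard thresholding (IHT) recovers the weights of a sparse two-layer ReLU network. The proof compares each new iterate with one randomly sparsified vector and takes an expectation. It keeps the original step size, sparsity level and iteration count, and it invokes no earlier convergence theorem or thresholding inequality. We also show that, for fully enumerated activation patterns, the original hypotheses are almost never met and the lemma meant to verify them is false. We therefore prove a replacement lemma, which yields an unconditional recovery guarantee for Gaussian data and separated generator vectors.

## 1 Introduction

Suppose we observe a sparse multilayer perceptron (MLP) at Gaussian inputs and wish to find its weights. Fridovich-Keil and Pilanci (2025), abbreviated FP below, write this as a linear inverse problem. Their main theorem states that IHT solves it at a linear rate. Their proof bounds the entries of a Gram matrix in several regimes, passes to eigenvalues, and then imports the convergence theorem of Jain et al. (2014). How much of this is needed? And for which activation patterns can the hypotheses hold?

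For convergence, it is enough to know that hard thresholding returns a nearest sparse vector. Let $w$ be the current iterate and $w^\star$ the planted weights. If the constraint set were convex, we would compare the next iterate with the point $w^\star+(1-q)(w-w^\star)$ for a small $q>0$. That point has slightly too many nonzeros, so we delete a few coordinates of $w-w^\star$ at random. The mean displacement still points at $w^\star$, and its second moment barely grows. These two facts give geometric decrease of the loss.

Our contributions are as follows.

- We prove FP's main theorem with its original parameters (Theorem 1). The convergence analysis is a single expectation (Appendix A).
- We show that the fully enumerated sensing matrix is degenerate (Proposition 1). FP's theorem is thus a correct implication with almost no instances, and their Lemma 1 is false.
- We prove the required conditioning for any fixed generators of which no two are parallel or antiparallel (Lemma 2). This gives a guarantee with satisfiable hypotheses (Theorem 2). It is not needed for Theorem 1.

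## 2 Related work

### 2.1 Sparse and Convex Neural Networks

The convex form of a two-layer ReLU network is due to Pilanci and Ergen (2020), and the version with fixed gates was studied by Mishkin et al. (2022). Wang et al. (2022) prove recovery of planted neurons by convex programming. FP proposed recovering sparse hidden weights by running IHT on the convex form. Chen and Maleki (2026) analyze an IHT variant for a single sparse ReLU neuron.

Our Lemma 2 adapts known tools. Zhong et al. (2017) bound the same population Gram matrix for linearly independent neurons. Isolating one high Hermite degree and using diagonal dominance follows Oymak and Soltanolkotabi (2020). The Hermite tensors of a ReLU appear, for example, in Diakonikolas and Kane (2023). The passage to finite samples is the net argument of Baraniuk et al. (2008).

### 2.2 Iterative Hard Thresholding (IHT)

Jain et al. (2014) showed that IHT converges for any restricted condition number $\kappa$ if the sparsity level is inflated by $O(\kappa^2)$. They first prove a strengthened projection inequality by averaging over sorted entries. They then track the gradient on intersections and differences of the current, next and planted supports.

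The simplest later analyses we know also start from a special inequality for the thresholding map. Li et al. (2016) and Shen and Li (2018) use an expansion bound, and Liu and Barber (2020) use relative concavity. A second argument then gives a recursion for the distance to $w^\star$. These works cover general losses, and the last has a sharper inflation constant. However, converting distance to loss gives $O(\kappa\log(\kappa f(w^0)/\epsilon))$ iterations, with a factor $\kappa$ inside the logarithm that FP's statement does not have.

Our argument has no preliminary inequality, does not sort entries, and never examines the support of the next iterate. It contracts the loss directly. Its ingredients are classical:

- Blumensath and Davies (2008) view IHT as minimizing a quadratic surrogate.
- Garg and Khandekar (2009) evaluate the surrogate at $w^\star$, which works for $\kappa<2$.
- Evaluating it between $w$ and $w^\star$ is standard for convex constraints (Nesterov, 2013).
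- Random sparsification goes back to Maurey (Pisier, 1981) and is used in sparse optimization by Shalev-Shwartz et al. (2010).

We are not aware of an earlier analysis of IHT that combines them in this way.

## 3 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, with columns $X_1,\dots,X_d$. A generator $h_i\in\mathbb R^d$ defines the activation pattern $D_i=\operatorname{diag}(\mathbb I\{Xh_i\ge0\})$. The sensing matrix $A\in\mathbb R^{n\times dp}$ is
$$[\,D_1X\ \cdots\ D_pX\,]$$
with every column scaled to unit length. A neuron $u$ with pattern $D_i$ satisfies $(Xu)_+=D_iXu$. So a network with at most $s$ nonzero hidden weights, whose patterns are among the $D_i$, produces labels
$$y=Aw^\star,\qquad \|w^\star\|_0\le s. \tag{1}$$
We assume (1) throughout, with $s\ge1$. Unmarked norms are Euclidean.

Let $f(w)=\frac12\|Aw-y\|^2$, so that $f(w^\star)=0$. Starting from any $\tilde s$-sparse $w^0$, such as zero, IHT iterates
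$$w^{k+1}=H_{\tilde s}\big(w^k-\eta\nabla f(w^k)\big), \tag{2}$$
where $H_{\tilde s}(z)$ is a nearest $\tilde s$-sparse vector to $z$. Ties may be broken arbitrarily.

Numbers $0<\alpha\le\beta$ are *restricted strong convexity and smoothness constants at level $t$* if
$$\alpha\|z\|^2\le\|Az\|^2\le\beta\|z\|^2\qquad\text{whenever }\|z\|_0\le t. \tag{3}$$
We write $\kappa=\beta/\alpha$. The letters $c,C$ denote positive absolute constants.

## 4 Theoretical results

We begin with the setting of FP's theorem.

**Assumption 1 (Enumerated patterns).** The $D_i$ are all the distinct patterns generated by vectors with $\|h\|_0\le s$. For some $\varepsilon,\gamma\in(0,1)$, every pattern has trace at least $\varepsilon n$, and any two differ in at least $\gamma n$ positions.

It will not matter whether $h=0$ is allowed. FP take $\alpha,\beta$ to be the restricted constants at level $t=2\tilde s+s$ from their Lemma 1. That lemma estimates them by
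$$\alpha_0=1-\tfrac{1+\delta}{1-\delta}\sqrt{1-\gamma}-\tfrac{t}{n^{1/4}(1-\delta)},\qquad
\beta_0=1+\tfrac{1+\delta}{1-\delta}(t-1)\sqrt{1-\gamma}+\tfrac{t}{n^{1/4}(1-\delta)}, \tag{4}$$
where $0<\delta<1$ as in their proof. Their theorem can therefore be read with $\alpha,\beta$ meaning either constants that satisfy (3) or the expressions (4). Either way it presupposes $\alpha>0$. We prove both readings from the following deterministic estimate.

**Lemma 1 (One step of IHT).** *Let $A$ be any matrix satisfying (3) at level $2\tilde s$, where $\tilde s>s$. Let $0<\eta\le1/\beta$ and $q=\eta\alpha$. Then*
$$f(w^{k+1})\le\Big(1-q+\frac{2s}{q\tilde s}\Big)f(w^k).$$

**Theorem 1 (IHT recovers sparse MLP weights; FP, Theorem 1).** *Let $0<\alpha\le\beta$, and run (2) with $\tilde s\ge32\kappa^2s$ and $\eta=\frac{2}{3\beta}$. Suppose that either*

*(a) $A$ satisfies (3) at level $2\tilde s+s$, or merely at level $2\tilde s$; or*

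*(b) Assumption 1 holds, $(\alpha,\beta)=(\alpha_0,\beta_0)$ at level $2\tilde s+s$, and $X$ avoids a fixed event of probability at most $2^{1-n}$.*

*Then for every $\epsilon>0$ and every nonnegative integer $K\ge2\kappa\log(f(w^0)/\epsilon)$,*
$$f(w^K)-f(w^\star)\le\epsilon\qquad\text{and}\qquad\|w^K-w^\star\|^2\le2\alpha^{-1}\epsilon. \tag{5}$$

**Remark 1 (Failure probability).** Case (a) has no failure probability and uses neither Gaussianity nor Assumption 1. The failure probability allowed by FP includes the term $8t(t-1)\exp(-c\delta^2\varepsilon n/(1+\delta))$, with $c$ unspecified. This exceeds $2^{1-n}$ for every $c\le1$, so case (b) also meets their bound.

Case (b) is easy for an unwelcome reason: the enumerated matrix almost never meets the hypotheses, in either reading.

**Proposition 1 (Full enumeration is degenerate).** *Let $d\ge2$. Outside an event of probability $2^{1-n}$, Assumption 1 implies that $A$ has four linearly dependent columns, and that no $\tilde s$ satisfies both $\alpha_0>0$ and $\tilde s\ge32(\beta_0/\alpha_0)^2s$. Moreover, the lower eigenvalue bound in FP's Lemma 1 is false.*

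The dependence comes from opposite generators, and it obstructs every algorithm. For instance,
$$(x_1+x_2)_+-(-x_1-x_2)_+=(x_1)_+-(-x_1)_++(x_2)_+-(-x_2)_+$$
exhibits two networks, each with four nonzero hidden weights, that compute the same function. Some restriction is therefore necessary for weight recovery. We require the generators to be separated as lines.

**Assumption 2 (Separated generators).** The generators $h_1,\dots,h_p$ are unit vectors chosen independently of $X$, with $|h_i^Th_j|\le\mu<1$ for $i\ne j$. Fix an even integer $r\ge4$ such that
$$p(r+1)^2\mu^{r-2}\le\tfrac12. \tag{6}$$

One can always take $r=O\big(\frac1{1-\mu}\log\frac{2p}{1-\mu}\big)$. As an example, FP consider the vectors in $\{-1,0,1\}^d$ with exactly $k$ nonzeros. Keeping one from each opposite pair and normalizing gives $\mu=1-1/k$.

**Lemma 2 (Restricted strong convexity and smoothness).** *Under Assumption 2, let*
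$$\alpha=\frac1{20r^3},\qquad\beta=3p,\qquad\kappa=60pr^3.$$
*If $t\ge1$, $\zeta\in(0,1)$ and $n\ge C\kappa^2\big(t\log(9dp)+\log(2/\zeta)\big)$, then (3) holds at level $t$ with probability at least $1-\zeta$.*

Unlike (4), these constants do not depend on $t$, so the requirement $\tilde s\ge32\kappa^2s$ can always be met.

**Theorem 2 (Recovery with separated generators).** *Under Assumption 2, take $\alpha,\beta,\kappa$ from Lemma 2 and $\tilde s,\eta,K$ as in Theorem 1. If*
$$n\ge C\kappa^2\big(\tilde s\log(9dp)+\log(2/\zeta)\big),$$
*then with probability at least $1-\zeta$, (5) holds simultaneously for all $s$-sparse $w^\star$ and all $\tilde s$-sparse $w^0$.*

**Remark 2 (Memory and sample complexity).** Theorem 2 permits iterates with $\tilde s=O(p^2r^6s)$ nonzeros. For fixed $p$, $\mu$ and $\zeta$, this is linear in $s$, and $O(s\log(2d))$ samples suffice. The factor $p^2$ is forced by the rule $\tilde s\ge32\kappa^2s$: with high probability, any valid constants give $\tilde s\ge2p^2s$ (Appendix C).

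The appendices contain all proofs.

## 5 Discussion

The convergence of IHT with an inflated sparsity level follows from the usual argument for convex constraints, once the comparison point is randomly sparsified. Lemma 1 also explains the quadratic inflation. A step gains $q\approx1/\kappa$ and sparsification costs $2s/(q\tilde s)$, so the gain dominates once $\tilde s$ is a large enough multiple of $\kappa^2s$.

**Limitations and future work.** Theorem 1 establishes FP's statement, but by Proposition 1 that statement does not deliver weight recovery over all enumerated patterns. Theorem 2 concerns a different, separated family, which must contain the planted patterns with the correct orientation. It saves memory only when $\tilde s<dp$, and hence only when the number of generators is small relative to $d$. A memory guarantee for much larger families would need to go beyond the rule $\tilde s\ge32\kappa^2s$. We make no claim about FP's experiments, which use sampled and updated generators.

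# Appendices

## A Proof of Lemma 1

Write $w=w^k$, $g=\nabla f(w)$ and $\Delta=w-w^\star$. If $\Delta=0$, the iterate does not move and there is nothing to prove. Since $\|\Delta\|_0\le\tilde s+s$, we have
$$\langle g,\Delta\rangle=\|A\Delta\|^2=2f(w),\qquad\|\Delta\|^2\le2f(w)/\alpha. \tag{7}$$

Define
$$Q(v)=f(w)-\langle g,w-v\rangle+\frac1{2\eta}\|w-v\|^2.$$
Up to an additive constant, $Q(v)$ equals $\frac1{2\eta}\|v-(w-\eta g)\|^2$. Thus $w^{k+1}$ minimizes $Q$ over $\tilde s$-sparse vectors. Also $f(w^{k+1})\le Q(w^{k+1})$, by (3) and $\beta\le1/\eta$. Hence
$$f(w^{k+1})\le Q(v)\qquad\text{for every $\tilde s$-sparse }v. \tag{8}$$

Let $J$ be a uniformly random subset of $\operatorname{supp}\Delta$ of size $\min(\|\Delta\|_0,\tilde s-s)$. Every index of $\operatorname{supp}\Delta$ is omitted from $J$ with the same probability
$$\rho\le1-\frac{\tilde s-s}{\tilde s+s}\le\frac{2s}{\tilde s}.$$
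Let $\Delta_J$ agree with $\Delta$ on $J$ and vanish elsewhere, and take the $\tilde s$-sparse vector
$$v=w^\star+(1-q)\Delta_J.$$
The $j$th coordinate of $w-v$ is $q\Delta_j$ if $j\in J$, and $\Delta_j$ otherwise. Therefore
$$\mathbb E[w-v]=\big(q+\rho(1-q)\big)\Delta,\qquad\mathbb E\|w-v\|^2\le(q^2+\rho)\|\Delta\|^2.$$
Take expectations in (8), and use (7) and $q=\eta\alpha\le1$:
$$f(w^{k+1})\le f(w)-2qf(w)+\frac{q^2+\rho}{q}f(w)=\Big(1-q+\frac\rho q\Big)f(w).\qquad\blacksquare$$

## B Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1(a).** Here $q=\frac2{3\kappa}$ and $\frac{2s}{q\tilde s}\le\frac3{32\kappa}$. Since $\frac23-\frac3{32}>\frac12$, Lemma 1 gives
$$f(w^K)\le\Big(1-\frac1{2\kappa}\Big)^Kf(w^0)\le\epsilon.$$
The distance bound follows from (7). $\blacksquare$

**Proof of Theorem 1(b).** Let $\mathcal E$ be the event that $X$ has no zero entry and, if $d\ge2$, that $\operatorname{sign}X_2\ne\pm\operatorname{sign}X_1$. Its complement has probability at most $2^{1-n}$. On $\mathcal E$, the generators $\pm e_1$ give patterns $D$ and $I-D$. If $d\ge2$, the generators $\pm e_2$ give two further patterns $D'$ and $I-D'$.

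We have $0<\alpha_0\le1$ and $\beta_0\ge1+2\tilde s\sqrt{1-\gamma}$. Using $(1+a)^2\ge4a$, the condition on $\tilde s$ gives
$$\tilde s\ge32\beta_0^2\ge256\,\tilde s\sqrt{1-\gamma},$$
so $\gamma>2/3$. The pairwise distances among three binary strings of length $n$ sum to at most $2n$. Hence there are at most two patterns.

On $\mathcal E$ this forces $d=1$, and the columns of $A$ are the normalizations of $DX_1$ and $(I-D)X_1$. They are orthonormal. Since $\alpha_0\le1\le\beta_0$, condition (3) holds and case (a) applies. $\blacksquare$

**Proof of Proposition 1.** Work on $\mathcal E$ with $d\ge2$. We have just shown that the conditions on $\alpha_0$ and $\tilde s$ cannot both hold. Furthermore,
$$DX_1+(I-D)X_1=D'X_1+(I-D')X_1.$$
These four vectors are nonzero by the trace condition, so four distinct columns of $A$ are dependent.

For the last claim, take $d=2$ and the patterns of all $1$-sparse generators. By the law of large numbers, Assumption 1 holds with $\varepsilon=\gamma=0.4$ with probability tending to one. Take $t=4$ and $\delta=0.1$, which lies in FP's permitted range $\delta<\varepsilon/(1-\gamma)$. Their lemma asserts that, with probability tending to one, the Gram matrix of the four columns above has smallest eigenvalue at least
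$$\alpha_0=1-\tfrac{11}9\sqrt{0.6}-o(1),$$
which exceeds $0.05$ for large $n$. That eigenvalue is zero. $\blacksquare$

## C Proofs of Lemma 2 and Theorem 2

For a unit vector $w=(w_1,\dots,w_p)\in\mathbb R^{dp}$ and $x\sim\mathcal N(0,I_d)$, put
$$F_w(x)=\sum_{i=1}^p\mathbb I\{h_i^Tx\ge0\}\,w_i^Tx.$$

### C.1 Population bounds

We claim that
$$\lambda:=\frac1{2\pi r^3}\le2\,\mathbb EF_w^2\le p. \tag{9}$$
By the symmetry $x\mapsto-x$, the $i$th summand of $F_w$ has second moment $\|w_i\|^2/2$. Cauchy–Schwarz then gives the upper bound.

For the lower bound, let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, which are orthogonal under the standard Gaussian density $\varphi$ with squared norms $k!$. Define the tensor
$$\mathbf H(x)=(-1)^re^{\|x\|^2/2}\,\nabla^re^{-\|x\|^2/2}.$$
In any orthonormal basis, its entries are the products $\prod_j\mathrm{He}_{k_j}(x_j)$ with $\sum_jk_j=r$, each repeated $r!/\prod_jk_j!$ times. Bessel's inequality therefore gives
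$$\mathbb EF_w^2\ge\|\mathbb E[F_w\mathbf H]\|^2/r!. \tag{10}$$

For $z\sim\mathcal N(0,1)$, the identity $(\mathrm{He}_{k-1}\varphi)'=-\mathrm{He}_k\varphi$ and integration by parts give
$$\mathbb E[z_+\mathrm{He}_r(z)]=\mathbb E[\mathbb I\{z\ge0\}\mathrm{He}_{r-1}(z)]=\mathrm{He}_{r-2}(0)\varphi(0)=:\theta.$$
Since $r$ is even, $|\mathrm{He}_{r-2}(0)|=(r-3)!!$. Using $(r-1)!!\ge(r-2)!!$, we get
$$\frac{\theta^2}{r!}=\frac1{2\pi r(r-1)}\cdot\frac{(r-3)!!}{(r-2)!!}\ge\lambda.$$

Write $w_i=a_ih_i+b_i$ with $b_i\perp h_i$. Computing the $i$th summand in a basis that starts with $h_i$ shows that $\mathbb E[F_w\mathbf H]=\theta\sum_iT_i$, where
$$T_i=a_ih_i^{\otimes r}+\sum_{\ell=1}^rh_i^{\otimes(\ell-1)}\otimes b_i\otimes h_i^{\otimes(r-\ell)}.$$
The $r+1$ terms of $T_i$ are orthogonal, so $\|T_i\|^2=a_i^2+r\|b_i\|^2\ge\|w_i\|^2$. For $i\ne j$, a term of $T_i$ and a term of $T_j$ pair $h_i$ with $h_j$ in at least $r-2$ positions. Hence
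$$|\langle T_i,T_j\rangle|\le(r+1)^2\mu^{r-2}\|w_i\|\|w_j\|.$$
Since $(\sum_i\|w_i\|)^2\le p$, condition (6) gives $\|\sum_iT_i\|^2\ge\frac12$. Substituting in (10) proves (9).

### C.2 Finite samples

We use two textbook facts (Vershynin, 2018, Sections 2.7–2.8, 4.2 and 4.4).

- *Bernstein's inequality.* If $Z_1,\dots,Z_n$ are i.i.d. with sub-Gaussian norm at most $L$, and $0\le u\le L^2$, then
$$\mathbb P\Big(\Big|\tfrac1n\textstyle\sum_\ell Z_\ell^2-\mathbb EZ_1^2\Big|>u\Big)\le2e^{-cnu^2/L^4}.$$
- *Nets.* The unit sphere of $\mathbb R^t$ has a subset $\mathcal M$ of size at most $9^t$ such that $\|M\|_{\rm op}\le2\max_{z\in\mathcal M}|z^TMz|$ for every symmetric matrix $M$.

**Proof of Lemma 2.** Let $B=\sqrt{2/n}\,[D_1X\ \cdots\ D_pX]$. Then $\|Bw\|^2$ is the average of $n$ independent copies of $2F_w^2$. Since $|F_w(x)|\le\sum_i|w_i^Tx|$, the sub-Gaussian norm of $F_w$ is at most $C\sqrt p$.

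Apply Bernstein's inequality with $u=\lambda/4$ to a net on each support of size $\min(t,dp)$. Except with probability $2(9dp)^te^{-cn\lambda^2/p^2}\le\zeta$, we obtain
$$\big|\|Bw\|^2-2\,\mathbb EF_w^2\big|\le\lambda/2\qquad\text{for all $t$-sparse unit }w.$$
By (9), these $w$ satisfy $\lambda/2\le\|Bw\|^2\le3p/2$.

For a coordinate vector $w$ we have $2\,\mathbb EF_w^2=1$, so every column of $B$ has squared norm in $[\frac12,\frac32]$. Normalizing the columns therefore gives (3) with lower constant $\lambda/3\ge1/(20r^3)$ and upper constant $3p$. $\blacksquare$

**Proof of Theorem 2.** Apply Lemma 2 with $t=2\tilde s$, and then Theorem 1(a). $\blacksquare$

**Proof of the lower bound in Remark 2.** By Bernstein's inequality, with probability at least $1-2(p+1)e^{-cn}$ we have $\|D_iX_1\|^2\ge\|X_1\|^2/4$ for every $i$. Suppose (3) holds at a level $t\ge\tilde s$, and let $A_S$ consist of $m=\min(p,t)$ of the columns $D_iX_1/\|D_iX_1\|$. Then
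$$\beta\ge\|A_S^TX_1\|^2/\|X_1\|^2\ge m/4.$$
Unit columns give $\alpha\le1$. So $\tilde s\ge32\kappa^2s$ implies $\tilde s\ge2m^2s$. This rules out $m=t$, leaving $m=p$. $\blacksquare$
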